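# Self-Fulfilling Shortages in Supply Chain Networks: Randomized Orders, Uniqueness and Tight Delivery Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shortage game of Sanabria (2026), Newsvendor nodes order from suppliers that ration pro rata. When every node has a market of its own, the pure Nash equilibrium is unique and delivers at least as much as truthful ordering. We determine how far these two conclusions extend to randomized orders on acyclic networks. With two tiers they extend to all correlated equilibria. With $d\ge3$ tiers both can fail, although every node has spare capacity. If critical ratios are at most $\rho$ and negative demand is negligible, every correlated equilibrium delivers in expectation at least $(1-\rho)^{d-1}$ times as much as the pure equilibrium. We construct mixed Nash equilibria that come arbitrarily close to this bound. When no link skips a tier, the mixed Nash equilibrium is unique, but correlated equilibria still approach the bound. The constructions use large order caps and small demand noise.

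## 1 Introduction

A firm that expects to be rationed orders more than it needs, and the extra order rations other firms. It is natural to ask whether this loop can sustain a shortage in a network that has enough capacity for everyone.

For deterministic orders, Sanabria (2026) shows that it cannot. If every node serves a market, the shortage game has one pure Nash equilibrium. That equilibrium is truthful when capacity suffices, and it never delivers less than truthful ordering. The reason is a conservation law: no node receives more than it can pass on, so everything produced reaches a market.

Conservation can fail once a node is unsure what the others will order. A reseller then orders for the event that its customers inflate, and is left with unsold goods when they do not. Those goods are missing elsewhere, which gives other nodes a reason to inflate. We ask whether such uncertainty can arise in equilibrium with no shock, and how much it can cost. The network model and the payoffs are unchanged. We only allow orders to be random.

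### 1.1 Contributions of the Paper

All results concern acyclic networks in which every node has a market of its own.

- **Where uniqueness survives.** With two tiers, the pure equilibrium is the only correlated equilibrium. If no link skips a tier, it is the only mixed Nash equilibrium at any depth (Theorem 2).
- **A delivery guarantee.** Suppose the critical ratios of tier $k$ are at most $\bar\rho_k$ and negative demand is negligible (Assumption 2). Every correlated equilibrium then retains in expectation at least the fraction $\prod_{k=2}^d(1-\bar\rho_k)$ of pure-equilibrium deliveries (Theorem 3).
- **A matching mixed Nash equilibrium.** For every $d\ge3$, this fraction is approached by independent randomization in networks with spare capacity at every node (Theorem 4). With three tiers and critical ratios near $0.9$, expected deliveries can be about 1% of demand, while truthful ordering serves all of it.
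- **A matching correlated equilibrium.** With correlated orders, the same fraction is approached without links that skip a tier. Spare capacity of $\eta<1$ times the requirement at every node raises the constructed deliveries by at most a factor $1+\eta$ (Theorem 5).

### 1.2 Literature Review

The closest work is Sanabria (2026), whose game builds on the clearing model of Eisenberg and Noe (2001). Its results concern pure strategies and remain valid. We use them as stated in Proposition 1.

Lee, Padmanabhan and Whang (1997) and Cachon and Lariviere (1999) study order inflation at one supplier whose capacity may be short. Bray et al. (2019) estimate inventory runs triggered by upstream scarcity. Models of consumer stockpiling start from insufficient supply (Klumpp and Su 2024) or an anticipated supply shock (Schmidt, Westbrock and Hoegen 2023). In our constructions capacity is sufficient and known. Croson et al. (2014) observe unstable orders in experiments with constant, known demand, and attribute them to uncertainty about other players. Our equilibria give a rational mechanism of this kind in a different game. We know of no earlier bound on deliveries for randomized equilibria of a multi-tier rationing game.

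Correlated equilibrium is due to Aumann (1974), and the role of extrinsic uncertainty goes back to Cass and Shell (1983). The proof of Theorem 2 combines iterated dominance in the manner of Milgrom and Roberts (1990) with the scaling argument of Sanabria (2026, Theorem 9(d)). The proof of Theorem 3 tests an equilibrium against one fixed deviation, as in Roughgarden (2015).

Section 2 describes the game. Section 3 gives the positive results, Section 4 the constructions, and Section 5 concludes. Proofs are in the appendices.

## 2 Model

Node $j$ has an own-market target $\alpha_j$ and a capacity $C_j$. It chooses an order $x_j\in[0,C_j]$, requests $p_{ij}x_j$ from node $i$, and produces $(1-\varsigma_j)x_j$ itself, where $p_{ij}\ge0$ and $\varsigma_j:=\sum_ip_{ij}\le1$. There is a *link* from $i$ to $j$ if $p_{ij}>0$.

The requirement $\lambda_j$, receipts $R_j$ and fill rate $\psi_j$ are determined by
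$$
\lambda_j(x)=\alpha_j+\sum_kp_{jk}x_k,\qquad R_j=x_j\Psi_j(\psi),\qquad \psi_j=\min\{1,R_j/\lambda_j(x)\},
$$
where $\Psi_j(\psi):=1-\varsigma_j+\sum_ip_{ij}\psi_i$. Total deliveries to markets are $Q(x):=\sum_j\alpha_j\psi_j(x)$.

Node $j$ has a critical ratio $\rho_j\in(1/2,1)$ and a demand standard deviation $\sigma_j>0$. Put $c_j:=1-\rho_j$ and $z_j:=\Phi^{-1}(\rho_j)$, with $\Phi$ the standard normal distribution function. The mean external demand is $v_j=\alpha_j-z_j\sigma_j\ge0$. The payoff is the Newsvendor profit divided by the selling price:
$$
u_j(x)=\mathsf E[\min\{D_j,R_j(x)\}]-c_jR_j(x),\qquad D_j\sim\mathcal N\big(\lambda_j(x)-z_j\sigma_j,\ \sigma_j^2\big).
$$
It is strictly concave in $R_j$, with its peak at $\lambda_j(x)$. Moreover,
$$
\big|u_j-\big(\min\{R_j,\lambda_j\}-c_jR_j\big)\big|\le(z_j+1)\sigma_j. \tag{1}
$$

**Assumption 1 (Acyclic network).** The links form no directed cycle, $\alpha>0$ and $C>0$.

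The *tier* $k(j)$ is the number of nodes on a longest chain of links ending at $j$. A network is *layered* if every link goes from one tier to the next.

**Assumption 2 (Negative demand is negligible).** For standard normal $\xi$ and every $j$, $\mathsf E[(v_j+\sigma_j\xi)^-]\le z_j\sigma_j$.

This holds whenever $\rho_j\ge0.66$, since then $z_j\ge1/\sqrt{2\pi}$. It also holds when $\sigma_j$ is small enough relative to $v_j$.

**Definition 1 (Randomized equilibria).** A random profile $x$ is a *correlated equilibrium* if $\mathsf Eu_j(x)\ge\mathsf Eu_j(\varphi(x_j),x_{-j})$ for every $j$ and every measurable $\varphi:[0,C_j]\to[0,C_j]$. It is a *mixed Nash equilibrium* if its coordinates are also independent.

**Proposition 1 (Sanabria 2026, Theorems 1, 7, 9 and Proposition 10).** Under Assumption 1:

(a) *Truthful orders.* The map $x\mapsto\lambda(x)\wedge C$ is a monotone contraction. Its fixed point is the truthful profile $q$.

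(b) *Receipts.* $R_j$ is continuous. For fixed $x_{-j}$ it is identically zero or strictly increasing in $x_j$.

(c) *Pure equilibrium.* There is a unique pure Nash equilibrium $x^*$. It has $R_j(x^*)\le\lambda_j(x^*)$, with equality if $x_j^*<C_j$. The pair $(x^*,\psi(x^*))$ is the limit of the iterates from $(q,\mathbf 1)$ of
$$
\Theta(x,\psi)_j:=\big(\min\{C_j,\lambda_j(x)/\Psi_j(\psi)\},\ \min\{1,C_j\Psi_j(\psi)/\lambda_j(x)\}\big).
$$
This map is monotone for the order $\preceq$ that ranks higher orders and lower fill rates higher.

(d) *Deliveries.* $Q^*:=Q(x^*)=\sum_j(1-\varsigma_j)x_j^*\ge Q(q)$. If $\lambda(q)\le C$, then $x^*=q$ and $Q^*=\sum_j\alpha_j$.

## 3 Uniqueness and a Delivery Guarantee

**Theorem 2 (Uniqueness).** Under Assumption 1:

(a) *Order floor.* Every correlated equilibrium has $x\ge x^*$ almost surely.

(b) *Two tiers.* With at most two tiers, $x^*$ is the only correlated equilibrium.

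(c) *Layered networks.* In a layered network, $x^*$ is the only mixed Nash equilibrium.

By part (a), randomization never lowers production. Any loss of deliveries comes from goods that a node receives and cannot pass on. To bound it, fix $\bar\rho_2,\dots,\bar\rho_d\in(1/2,1)$ and write
$$
\bar c_k:=1-\bar\rho_k,\qquad \Pi:=\prod_{k=2}^d\bar c_k .
$$

**Theorem 3 (Delivery guarantee).** Let Assumptions 1–2 hold. Suppose there are at most $d$ tiers and $\rho_j\le\bar\rho_k$ for every node $j$ of tier $k\ge2$. Then every correlated equilibrium has $\mathsf EQ\ge\Pi\,Q^*$.

If $\bar c_k$ is the price paid by tier $k$ divided by the price it charges the next tier, then $\Pi$ is the producer price divided by the retail price. The next section shows that unsold goods can absorb essentially this entire margin.

## 4 Self-Fulfilling Shortages

We begin with a small illustration. It uses the limiting payoff in (1) and has no upstream markets. The theorems that follow use the exact model.

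**Example 4.1 (A rumor).** A producer with capacity 4 supplies two wholesalers with capacity 6. Each wholesaler supplies two retailers with $\alpha_j=1$ and capacity 3. Each link has share one, and all $c_j$ equal $1/5$. Truthful ordering delivers all 4 units.

With probability $3/4$, let everyone order truthfully. Otherwise all retailers order 3, one wholesaler chosen at random orders 6, and the other orders 2. The wholesalers then receive 3 and 1, the retailers receive $3/2$ or $1/2$, and only 3 units reach the markets.

This is a correlated equilibrium:

- A retailer told to order 3 has marginal profit at least a positive multiple of $1\cdot\frac45-3\cdot\frac15>0$.
- A wholesaler told to order 2 loses by ordering less. By ordering $y>2$ it loses $\frac3{10}\frac{y-2}{y+2}$ when there is no rumor and gains only $\frac3{10}\frac{y-2}{y+6}$ when there is one, both weighted by probability.
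- In every other case a node receives exactly its requirement, or is short and orders at capacity.

### 4.1 Independent randomization

**Theorem 4 (Mixed Nash equilibria approach the guarantee).** Let $d\ge3$ and $\varepsilon>0$. There is a $d$-tier network satisfying Assumptions 1–2 with the following properties.

(a) *Critical ratios.* Every node $j$ of tier $k\ge2$ has $\rho_j\in[\bar\rho_k-\varepsilon,\bar\rho_k]$.

(b) *No physical shortage.* $\lambda_j(q)<C_j$ for every $j$, so the pure equilibrium is truthful and serves all demand.

(c) *Collapse.* Some mixed Nash equilibrium has $\mathsf EQ\le(\Pi+\varepsilon)Q^*$.

The network has $n$ identical regions. Each has a *main producer*, a small *side producer*, a *retailer*, and two chains of brokers, called *steady* and *surge*. A chain has one broker in each of tiers $2,\dots,d-1$, and its tier-2 broker is its *head*. A broker's only customer is the next broker in its chain, or the retailer.

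The main producer supplies its region's retailer and steady brokers, and the surge heads of all regions. The side producer supplies its region's retailer and surge brokers.

In equilibrium every broker and retailer randomizes between a low and a very high order. Brokers take almost all the output. The customer of a tier-$k$ broker orders high with probability close to $\bar c_k$, so only that fraction passes tier $k$. The steady chain then brings the retailer about one unit at a time. The surge chain brings rare, very large shipments, which absorb the retailer's margin.

The difficulty is to make randomization optimal. In layered networks it is not, by Theorem 2(c). Here a broker shares a producer with its own customer, so its supply is largest when its demand is smallest. This acts as a fixed cost of ordering and gives its payoff two separate peaks.

### 4.2 Correlated orders in layered networks

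**Theorem 5 (Correlated equilibria approach the guarantee).** Let $d\ge3$, $\eta\in(0,1)$ and $\varepsilon>0$. There is a layered $d$-tier network satisfying Assumptions 1–2, with $\rho_j=\bar\rho_k$ in every tier $k\ge2$ and $C\ge(1+\eta)\lambda(q)$, that has a correlated equilibrium with
$$
\mathsf EQ\le\big((1+\eta)\Pi+\varepsilon\big)Q^*.
$$

Letting $\eta$ and $\varepsilon$ tend to zero gives the exact worst cases.

**Corollary 6.** Over the networks of Theorem 3, the infimum of $\mathsf EQ/Q^*$ is as follows. It is unchanged if every node must have spare capacity.

| Networks | Pure Nash | Mixed Nash | Correlated |
|---|---|---|---|
| $d\le2$ | $1$ | $1$ | $1$ |
| $d\ge3$, layered | $1$ | $1$ | $\Pi$ |
| $d\ge3$, acyclic | $1$ | $\Pi$ | $\Pi$ |

## 5 Conclusion

- **Three tiers are the threshold.** The uniqueness and delivery results of Sanabria (2026) hold for all correlated equilibria with two tiers. With three tiers they can fail for mixed Nash equilibria.
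- **Margins bound the loss.** The worst-case share of deliveries is the product of the downstream cost-to-price ratios, and it decays exponentially with depth.

These are worst-case statements, and the truthful equilibrium exists alongside the ones we construct. The constructions use many nodes, large order caps and small demand noise. In Theorem 4 the producers' spare capacity is small, and the critical ratios are calibrated within the stated intervals. The worst case under bounded order caps remains open.

## Appendix A. Proofs for Section 3

Write $\underline x_j$ and $\overline x_j$ for the essential infimum and supremum of $x_j$. Definition 1 implies the following.

**(D)** Let $I$ be an interval and $y$ an order. If replacing $x_j$ by $y$ strictly raises $u_j$ almost surely on $\{x_j\in I\}$, then $\mathsf P(x_j\in I)=0$.

### A.1 Proof of Theorem 2

(a) We first show by induction on tiers that $x_j\ge\alpha_j\wedge C_j$ almost surely. If all earlier tiers place positive orders, then $\Psi_j>0$, so $R_j$ is strictly increasing in $x_j$. Since $R_j\le x_j$ and $\lambda_j\ge\alpha_j$, (D) applies to $I=[0,y)$ with $y=\alpha_j\wedge C_j$.

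Let $\overline\psi_j$ be the maximum of $\psi_j(x)$ over the box $[\underline x,C]$. The definition of fill rates gives
$$
\overline\psi_j\le\min\{1,C_j\Psi_j(\overline\psi)/\lambda_j(\underline x)\}.
$$
Put $y:=\min\{C_j,\lambda_j(\underline x)/\Psi_j(\overline\psi)\}$. Almost surely on $\{x_j<y\}$, the profile $(y,x_{-j})$ lies in the box, and
$$
R_j(x)<R_j(y,x_{-j})\le y\Psi_j(\overline\psi)\le\lambda_j(x).
$$
By (D), $\underline x_j\ge y$. Thus $\Theta(\underline x,\overline\psi)\preceq(\underline x,\overline\psi)$.

In particular $\underline x\ge\lambda(\underline x)\wedge C$, so $\underline x\ge q$ by Proposition 1(a). By monotonicity, $\Theta^n(q,\mathbf 1)\preceq(\underline x,\overline\psi)$ for every $n$. The limit gives $x^*\le\underline x$.

(b) Let $t$ be the largest ratio $\overline x_j/x_j^*$ in tier 2, attained at $j$, and suppose $t>1$. Then $x_j^*<C_j$, so $R_j(x^*)=\alpha_j$.

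Because $\alpha>0$, there is $t'\in[1,t)$ such that $\lambda_i(x)\le t'\lambda_i(x^*)$ for all $i$ in tier 1 whenever the tier-2 orders are at most $tx^*$. If also $x\ge x^*$, then $\psi_i(x)\ge\psi_i(x^*)/t'$. Hence, almost surely,
$$
R_j(t'x_j^*,x_{-j})\ge R_j(x^*)=\alpha_j=\lambda_j(x).
$$
Every order above $t'x_j^*$ is therefore strictly worse than $t'x_j^*$. By (D), $\overline x_j\le t'x_j^*$, a contradiction.

So tier 2 plays $x^*$. Each node of tier 1 then faces a deterministic requirement, and its unique best response is its order in $x^*$.

(c) We show by induction that every tier is deterministic. Suppose the tiers before $k$ are, and let $j$ be in tier $k$. Then $R_j$ depends only on the tier-$k$ orders. It is strictly increasing in $x_j$ and nonincreasing in the others.

The requirement $\lambda_j$ depends only on tier $k+1$. By independence, the expected payoff is $\mathsf Eg_j(R_j)$ for a fixed strictly concave function $g_j$ with a finite peak $R_j^\circ$.

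We claim $R_j(\overline x)\le R_j^\circ$. Otherwise some $y<\overline x_j$ has $R_j(y,\overline x_{-j})>R_j^\circ$. Then $R_j(y,x_{-j})>R_j^\circ$ almost surely, and lowering all orders above $y$ to $y$ is profitable. In the same way, $\underline x_j<C_j$ implies $R_j(\underline x)\ge R_j^\circ$.

Suppose the largest ratio $t=\overline x_j/\underline x_j$ in tier $k$ exceeds one, and let $j$ attain it. Then $\underline x_j<C_j$. As in (b), there is $t'\in[1,t)$ with $\psi_i(\overline x)\ge\psi_i(\underline x)/t'$ for all suppliers $i$ of $j$. Thus
$$
R_j(\overline x)\ge(t/t')R_j(\underline x)>R_j^\circ,
$$
a contradiction. The equilibrium is therefore pure, and it equals $x^*$. ∎

### A.2 Proof of Theorem 3

Write $S_j:=\min\{R_j,\lambda_j\}$ and $f_{ij}:=\psi_ip_{ij}x_j$. Then
$$
S_j=\alpha_j\psi_j+\sum_mf_{jm},\qquad R_j=(1-\varsigma_j)x_j+\sum_if_{ij}.
$$
Since $\mathsf ED_j^-$ decreases with the mean of $D_j$, Assumption 2 gives $\mathsf ED_j^+\le\lambda_j(x)$ at every profile. Hence
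$$
u_j(x)-u_j(0,x_{-j})=\mathsf E\min\{D_j^+,R_j\}-c_jR_j\le S_j-c_jR_j .
$$
Ordering zero is not a profitable deviation, so $\mathsf ES_j\ge\bar c_{k(j)}\mathsf ER_j$ when $k(j)\ge2$. In tier 1, Theorem 2(a) and Proposition 1(c) give $S_j=\min\{x_j,\lambda_j(x)\}\ge x_j^*$.

Let $\pi_k:=\prod_{l=k}^d\bar c_l$, so that $\Pi=\pi_2\le\dots\le\pi_{d+1}=1$. In both cases, using $x\ge x^*$,
$$
\pi_{k(j)+1}\,\mathsf E\Big[\alpha_j\psi_j+\sum_mf_{jm}\Big]\ge\Pi(1-\varsigma_j)x_j^*+\sum_i\pi_{k(j)}\mathsf Ef_{ij}.
$$
Sum over $j$. A link from $i$ to $j$ has coefficient $\pi_{k(i)+1}$ on the left and $\pi_{k(j)}\ge\pi_{k(i)+1}$ on the right, so the flow terms can be dropped. This leaves $\mathsf EQ\ge\Pi\sum_j(1-\varsigma_j)x_j^*=\Pi Q^*$. ∎

## Appendix B. Proofs for Section 4

Both constructions share the following conventions. Choose $\zeta>0$ small, with $\bar c_k+2\zeta<1/2$, and put $\gamma_k:=\bar c_k+\zeta$.

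A large number $H$ is chosen last. Retailers have $\alpha_j=1$, all other nodes have $\alpha_j=a:=1/H$, and $\sigma_j=H^{-2}$ for every node. Producers have $\varsigma_j=0$ and all other nodes have $\varsigma_j=1$.

We write $o(1)$ for a quantity that tends to zero as $H\to\infty$, uniformly over the strategies, deviations and costs under consideration. For large $H$ we have $v\ge0$, Assumption 2 holds, and the error in (1) is $o(1)$.

### B.1 Proof of Theorem 4

**Step 1: the network.** After $\zeta<\varepsilon/2$, choose $\delta>0$ small and put
$$
b:=\delta\gamma_d4^{-d},\qquad \tau:=b^2/100 .
$$
Then choose $w,\eta,F,n,\ell,H$, in this order. The numbers $w,n,H$ are large and $\eta,F,\ell$ are small, each relative to all earlier choices. Put $K:=1+\eta\le2$ and
$$
\varrho:=\delta+1/(\tau w)+\eta+F+1/n+n\ell .
$$
Constants in $O(\cdot)$ depend only on $d$ and the $\bar c_k$.

We specify a link by its largest order $o_{ij}$. A node other than a producer has $C_j=\sum_io_{ij}$ and $p_{ij}=o_{ij}/C_j$. The links are those of Section 4.1, with these sizes.

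- A main producer has *scale* $f=1$ and a side producer has scale $f=F$. Its capacity is $fK$, and $c_j=\bar c_{d-1}$.
- A retailer has weight $\omega_j=1$ and a surge head has $\omega_j=w^{d-1}$. Any other broker of tier $k$ has $\omega_j=w^{d-k}$.
- A link from a producer of scale $f$ to node $j$ has size $f\omega_jH^3$.
- A link leaving a broker has size $H$, except that the link from the last surge broker to the retailer has size $H^2$.

Under truthful ordering a retailer orders 1, every broker's requirement is $o(1)$, and a producer's requirement is at most $f+o(1)$. This proves (b), and $Q^*\ge n$.

**Step 2: admissible profiles.** Describe the order of a broker or retailer by its *level* $y\in[0,\bar y]$, where $\bar y:=\omega_jH^3$. At level $y$ it requests $fy$ from each of its producers of scale $f$.

The level is *high* if $y\ge\tau\bar y$. It is *low* if $y\le\ell$ for a broker, or $y\le2$ for a retailer. A low broker receives at most $4n\ell$.

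A profile is *admissible* if producers order at capacity, all regions use the same strategies, and the other nodes are independently high or low. The probabilities of being high are:

| Node | Probability of being high |
|---|---|
| steady head | $1-\delta$ |
| surge head | $\theta:=1-\gamma_d^{1/n}=O(1/n)$ |
| node of tier $k+1\ge3$ | $\gamma_k$ |

The distributions within the low and high sets are arbitrary. The cost $c_j$ of a tier-$k$ node may be any number in $[\gamma_k-\zeta,\gamma_k+\zeta]$, which gives (a).

No surge head is high with probability $\gamma_d$. All customers of a given producer are low with probability at least $b$, and its requirement is then at most $3f$.

Let $U_j(y)$ be the expected payoff at level $y$ against an admissible profile. Let $V_j^{\rm lo}$ and $V_j^{\rm hi}$ be its maxima over the low and high sets. Note that $V_j^{\rm lo}\ge U_j(0)\ge-o(1)$. Steps 3 and 4 prove two claims for every admissible profile.

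- **(i)** $V_j^{\rm hi}>V_j^{\rm lo}$ if $c_j=\gamma_k-\zeta$, and $V_j^{\rm hi}<V_j^{\rm lo}$ if $c_j=\gamma_k+\zeta$.
- **(ii)** If $V_j^{\rm hi}=V_j^{\rm lo}$, then no level pays more than this common value.

**Step 3: brokers.** Fix a broker $j$ of tier $k$ with customer $j^+$, and write $\gamma=\gamma_k$ and $c=c_j$. Let $M(y)$ be the expected receipts of $j$ given that $j^+$ is low. Let $M(y)-\Delta(y)$ be its expected receipts given that $j^+$ is high.

A high customer requests at least $\tau H$ from $j$, which exceeds the total output $nK(1+F)\le4n$. A low customer requests $o(1)$. By (1),
$$
U_j(y)=(\gamma-c)M(y)-\gamma(1-c)\Delta(y)+o(1). \tag{2}
$$

*Bounds on $M$.* Put $h(y):=y/(y+3)$, and let $n_j$ be the sum of the scales of the producers supplying $j$. When all other customers of a producer are low, its fill rate is at least $K/(y+3)$. Receipts are also at most the total order. Therefore
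$$
n_jb\,h(y)\le M(y)\le2n_jy .
$$
Since $M$ is nondecreasing and $h(\bar y)\ge2/3$,
$$
M(y)/M(\bar y)\le\min\{1,3y/b\}\le12h(y)/b. \tag{3}
$$

*Bounds on $\Delta$.* Let $Z$ be the level of $j^+$ given that it is high, and put $\kappa:=\mathsf EZ/\bar y\in[\tau/w^2,1/w]$. Let $F_j$ be the sum of the scales of the producers that supply both $j$ and $j^+$. Then $F\le F_j\le n_j$.

Raising the level of $j^+$ affects $j$ only by lowering producers' fill rates. Each broker's shipment to its customer is a nondecreasing, 1-Lipschitz function of its receipts. So the loss of $j$ is at least its loss on its own producer links, and $\Delta\ge0$. The loss is at most the total loss of $j$ and its predecessors on their producer links.

Take $y=\bar y$ and a shared producer of scale $f$. Let $fY\ge f\bar y$ be its requirement without the order of $j^+$. Its fill rate falls by at most $K/Y-K/(Y+Z)$. This costs the chain at most $fKZ/(Y+Z)\le2fZ/\bar y$.

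An unshared producer matters only if $d>3$ and $j$ is the last surge broker. In that case the retailer competes with the surge head at the main producer, which costs at most $2\theta+\ell\le F\kappa$ in expectation. Hence
$$
\Delta(\bar y)\le3F_j\kappa. \tag{4}
$$

Now take $y\le\tau\bar y$. Since $w\ge1/\tau$, we have $y+Z\le2\tau\bar y$. With probability at least $b$, all customers of a shared producer other than $j$ and $j^+$ are low. On this event, $j$ loses on that link at least
$$
fy\Big(\frac K{y+3}-\frac K{y+Z}\Big)\ge f\,h(y)\frac{Z-3}{2\tau\bar y}.
$$
Since $b/(2\tau)=50/b$, summing over the shared producers gives
$$
\Delta(y)\ge50F_j\kappa\,h(y)/b-o(1). \tag{5}
$$

*Claim (i).* We have $V_j^{\rm lo}\le4n\ell+o(1)$. If $c=\gamma-\zeta$, then (2) and (4) give $U_j(\bar y)\ge n_j(\zeta b-3/w)-o(1)$, which is larger. If $c=\gamma+\zeta$, every high level pays at most $-\zeta n_jb+o(1)<V_j^{\rm lo}$.

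*Claim (ii).* Indifference gives $U_j(\bar y)\le4n\ell+o(1)$. By (2), (4) and the choice of $\ell$,
$$
(\gamma-c)M(\bar y)\le4\gamma(1-c)F_j\kappa .
$$
For $\ell<y<\tau\bar y$, combining this with (2), (3) and (5) gives
$$
U_j(y)\le\gamma(1-c)F_j\kappa\,h(y)\,\frac{48-50}{b}+o(1).
$$
This is negative and bounded away from zero as $H\to\infty$. So it is below $V_j^{\rm lo}$.

**Step 4: retailers.** Up to $o(1)$, a retailer's payoff is
$$
\min\{R,1\}-cR=(1-c)\min\{R,1\}-c(R-1)^+ .
$$
At level $y$ it requests $y/H$ from the surge chain and $y/H^2$ from the steady chain.

Let $G$ be the event that its own surge head is high, so $\mathsf P(G)=O(1/n)$. Off $G$, the side producer and the surge chain together bring it $O(F+n\ell)$. Let $B$ be the event that all brokers buying from its main producer are low, so $b\le\mathsf P(B)\le\delta$.

*Low levels.* Off $B$ the retailer receives at most $2F+o(1)$. So its expected sales $\mathsf E\min\{R,1\}$ and $V_j^{\rm lo}$ are both at most $O(\varrho)+o(1)$.

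*Levels $2<y\le H^{3/2}$.* We compare with level 1.

- On $B$, level 1 yields receipts in $[1,1+F+o(1)]$, while level $y$ yields at least $1+\eta/2$.
- Off $B$, level 1 pays at least $-o(1)$. At level $y$, the main producer and the steady chain bring only $o(1)$.

Therefore
$$
U_j(y)-U_j(1)\le-b\,\bar c_d\,\eta/2+O(F+1/n+n\ell)+o(1)<0 .
$$

*Levels $H^{3/2}<y<\tau H^3$.* We compare with level $\bar y=H^3$. Receipts, and hence sales, are nondecreasing in the level.

First we bound the extra unsold quantity $(R-1)^+$. Off $G$ it is at most $\eta+O(F+n\ell)$. On $G$, level $y$ already takes all but $a$ of the last surge broker's receipts, and these do not rise with the retailer's level. The other links bring at most 4, so the extra quantity is at most $4+o(1)$.

Next consider the event that the region's surge head and steady brokers are low and exactly one other surge head is high. Its probability is at least
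$$
(n-1)\theta\gamma_d\,\delta\,2^{-d}\ge b,
$$
because $n\theta\ge1-\gamma_d>1/2$.

On this event the main producer brings $Ky/(y+A)$, where $\tau w^{d-1}H^3\le A\le w^{d-1}H^3+1$. The other links bring $O(F+n\ell)$, and total receipts stay below 1. Moving to $\bar y$ thus raises sales by at least $1/(4w^{d-1})-O(F+n\ell)$. Altogether,
$$
U_j(\bar y)-U_j(y)\ge\frac b{8w^{d-1}}-O(\eta+F+1/n+n\ell)-o(1)>0 .
$$
The last two comparisons prove (ii).

*High levels.* Call a chain *open* if its brokers in tiers $3,\dots,d-1$ are all high. This has probability $\Gamma:=\prod_{k=2}^{d-2}\gamma_k$, with $\Gamma=1$ if $d=3$. An open chain passes all but $o(1)$ of its head's receipts to a high retailer. A low broker passes on $O(n\ell)$.

The weights determine who obtains a main producer's output. If some surge head is high, the surge heads together take all but a fraction $3/(\tau w)$ of it. If none is high and the steady head is, the steady head takes all but that fraction.

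Let $\mathcal O$ be the event that no surge head is high, the steady head is high and the steady chain is open. Then $\mathsf P(\mathcal O)=(1-\delta)\gamma_d\Gamma$. The retailer's receipts $R'$ from the main producer and the steady chain satisfy
$$
\mathsf E|R'-\mathbf 1_{\mathcal O}|=O(\varrho)+o(1),
$$
since the steady head is low only with probability $\delta$.

Let $X$ be the receipts of the region's surge head from all main producers. The surge heads' levels are independent and identically distributed. So each head obtains in expectation a share $1/n$ of what they jointly take from each main producer. Hence $\mathsf EX=1-\gamma_d+O(\varrho)$.

Off $G$ we have $X\le n\ell$. Also, $X$ is independent of whether the surge chain is open, because its later brokers do not buy from main producers. Finally,
$$
R-R'=X\,\mathbf 1\{\text{surge chain open}\}+O(F+n\ell)+o(1).
$$
At every high level, therefore,
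$$
\mathsf ER=\Gamma+O(\varrho)+o(1),\qquad \mathsf E\min\{R,1\}=\gamma_d\Gamma+O(\varrho)+o(1). \tag{6}
$$
So $U_j(y)=\Gamma(\gamma_d-c)+O(\varrho)+o(1)$. Since $\varrho$ is small relative to $\zeta\Gamma$, claim (i) follows.

**Step 5: the equilibrium.** We use the fixed-point theorem of Glicksberg (1952). It applies to a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values.

For each broker or retailer role in a region, take three variables: a distribution on its low set, a distribution on its high set, and a cost $c_j\in[\gamma_k-\zeta,\gamma_k+\zeta]$. Distributions carry the weak topology, and $\alpha$ is held fixed. These variables define an admissible profile.

Map the two distributions to the sets of distributions supported on the maximizers of $U_j$ over the low and the high set, respectively. Map $c_j$ to the projection of $c_j+V_j^{\rm hi}-V_j^{\rm lo}$ onto its interval. Payoffs are continuous in orders and costs, so a fixed point exists.

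By (i), the fixed point has $c_j$ in the interior of its interval, and hence $V_j^{\rm hi}=V_j^{\rm lo}$. By (ii), every broker and retailer plays a best response.

A producer's retailer is high with probability $\gamma_{d-1}$. The producer's marginal payoff on $[0,fK]$ is thus at least $\gamma_{d-1}-\bar c_{d-1}-o(1)>0$, and ordering at capacity is optimal. The profile is a mixed Nash equilibrium.

By (6) and the bound for low levels, expected deliveries per region are at most
$$
\gamma_{d-1}\gamma_d\Gamma+O(\varrho)+o(1)=\prod_{k=2}^d\gamma_k+O(\varrho)+o(1).
$$
This is at most $\Pi+\varepsilon$ for small $\zeta$ and $\varrho$. Since $Q^*\ge n$, part (c) follows. ∎

### B.2 Proof of Theorem 5

**The network.** Fix $K\in(1+\eta,2)$ close to $1+\eta$. After $\zeta$, choose $\delta$ small, then $m$ large, then $n$ large, then $H$.

There are two producers, each with capacity $nK$ and any critical ratio in $(1/2,1)$. There are $n$ regions, each with two nodes of capacity $H$ in every tier $2,\dots,d$. The nodes of tier $d$ are retailers.

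The two tier-2 nodes of a region each buy from a different producer. Every later node buys half of its order from each node of the preceding tier of its region.

The truthful order in tier $k\ge2$ is $q_k=1+(d-k)a$. For large $H$, $C\ge(1+\eta)\lambda(q)$ and $Q^*\ge2n$.

**The recommendations.** Draw independently a uniform set $J$ of $m$ regions, a uniform producer $e$, and a depth $L\in\{1,\dots,d+1\}$. The depth has $\mathsf P(L=1)=\delta$ and
$$
\mathsf P(L>k\mid L\ge k)=\gamma_k\quad(2\le k<d),\qquad \mathsf P(L>d\mid L\ge d)=2\gamma_d<1 .
$$
Put $y_1:=(1+K)/2$. A number $y_0\in[q_2,y_1]$ is fixed below. Producers always order $nK$, and the other orders are as follows.

- If $L=1$, tier 2 orders $y_0$ and later tiers order truthfully.
- If $L\ge2$, in the regions of $J$ tiers $2,\dots,\min\{L,d\}$ order $H$ and later tiers order truthfully.
- If $L\ge2$, outside $J$ tiers $3,\dots,d$ order $H$ and tier 2 orders $y_0$. The exception is that, when $L=d+1$, all customers of $e$ order $H$.

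We check each recommendation. Throughout, $\partial u_j/\partial R_j=\mathsf P(D_j>R_j)-c_j$.

*Producers.* The requirement exceeds $H$ with probability $1-\delta>1/2>c_j$, so ordering at capacity is optimal.

*A node of tier $k\ge3$ told $q_k$.* Either $L=1$ and tier 2 receives $y_0\ge q_2$, or each tier-$L$ node of its region receives $nK/m-o(1)>q_L$. In both cases the node receives exactly its requirement, which is optimal.

*A node of tier $k\ge3$ told $H$.* The other node of its tier in the region also orders $H$. An order $y$ therefore yields $R=Wy/(y+H+2a)$, where $W$ is the total receipts of its two suppliers. The marginal payoff has the sign of
$$
\mathsf E\big[W\big(\mathsf P(D_j>R)-\bar c_k\big);\ x_j=H\big]. \tag{7}
$$
On $\{x_j=H\}$, up to $o(1)$, $W$ takes these values:

| | Region in $J$ | Region outside $J$ |
|---|---|---|
| $L\le d$ | $2nK/m$ | $0$ |
| $L=d+1$ | $K+nK/m$ | $K$ |

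Averaging over $J$ gives $\mathsf E[W;x_j=H]=2K\mathsf P(L\ge k)+o(1)$.

If $k<d$, the node's customers order $H$ whenever $L>k$. So (7) is at least $2K\mathsf P(L\ge k)(\gamma_k-\bar c_k)-o(1)>0$.

If $k=d$, then $R\le K/2+o(1)<1$ when $L=d+1$ and the region is outside $J$. So (7) is at least
$$
2K\mathsf P(L\ge d)\big[\gamma_d(1-m/n)-\bar c_d\big]-o(1)>0 .
$$
In both cases $H$ is optimal.

*A tier-2 node told $H$.* Given $(L,e)$ with $L\ge2$, its producer has $m'$ customers told $H$, where $m'\in\{m,n\}$. The node is one of them with probability $m'/n$. At the order $y=tH$,
$$
\frac{m'}n\,H\,\frac{\partial R}{\partial y}=K\frac{m'(m'-1)}{(t+m'-1)^2}+o(1).
$$
For $t\in[0,1]$ the fraction on the right lies between $1-1/m$ and $m/(m-1)$. The node's customers order $H$ whenever $L\ge3$. So $H$ times its probability-weighted marginal payoff is at least
$$
K\,\mathsf P(L\ge2)\Big[\big(1-\tfrac1m\big)\gamma_2-\tfrac m{m-1}\bar c_2\Big]-o(1)>0,
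$$
and $H$ is optimal.

*A tier-2 node told $y_0$.* When $L=1$, its requirement is $q_2$, and an order $y$ yields
$$
R_0(y)=y\min\Big\{1,\frac{nK}{y+a+(n-1)y_0}\Big\}.
$$
Otherwise its requirement exceeds $H$, and the order yields
$$
R_1(y)=\frac{nKy}{y+mH+a+(n-m-1)y_0}.
$$
Let $V(y)$ be its expected payoff on the event that it is told $y_0$.

On $[0,y_1]$ we have $R_0(y)=y$. So $V$ is strictly concave there and increasing on $[0,q_2]$. Its maximizer over $[0,y_1]$ is unique, lies in $[q_2,y_1]$, and depends continuously on $y_0$. Choose $y_0$ to be a fixed point of this map.

For $y>y_1$ we have $R_0\ge y_1$, so $R_0-q_2\ge(K-1)R_0/6$ for large $H$. We also have $R_0\ge nKy/(y+nK)$, which gives $R_1\le2R_0/m$. Hence
$$
V(y)-V(q_2)\le R_0\big[2/m-\delta\bar c_2(K-1)/6\big]+o(1)<0 .
$$
So $y_0$ is optimal, and the recommendations form a correlated equilibrium.

**Deliveries.** Up to $o(1)$, deliveries are at most $2n$ if $L=1$, at most $2m$ if $2\le L\le d$, and at most $2m+nK$ if $L=d+1$. Since $\mathsf P(L=d+1)\le2\prod_{k=2}^d\gamma_k$,
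$$
\frac{\mathsf EQ}{Q^*}\le\delta+\frac mn+K\prod_{k=2}^d\gamma_k+o(1)\le(1+\eta)\Pi+\varepsilon . \qquad ∎
$$
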